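# Adding a Budget to Streaming Submodular Maximization: The Single-Item Guarantee Can Be Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A summary of a data stream must usually obey a length budget on top of the constraints of the application. One hopes that a streaming algorithm for those constraints can be adapted to the budget at a constant loss, and Mirzasoleiman, Jegelka and Krause (2018) state such a reduction for arbitrary independence systems. We show that no reduction of this generality exists, and we determine the best possible guarantee.

For every fixed $k\ge2$ and $\varepsilon>0$, we construct independence systems on $n$ items under which one pass and $n^{1-c}$ memory, with $c=c(k,\varepsilon)>0$, give a $(1/2-\varepsilon)$-approximation for every monotone submodular objective. Once the summary is limited to $k$ items, a $(1+\varepsilon)/k$-approximation needs $\Omega(n)$ bits. This holds for any constant number of passes, and for a coverage or log-determinant objective known in advance. The best single item gives $1/k$, so the bound is tight.

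A second construction rules out much larger increases in memory. For fixed $\delta>0$ and infinitely many $k$, memory $k^{O(\log k)}$ and unrestricted time give $1/2-\varepsilon$ without the budget, while a guarantee of $k^{-1+\delta}$ with the budget needs $2^{k^{\Omega(\delta)}}$ bits.

## Introduction

Submodular maximization is a standard model for selecting a small, representative part of a large dataset. When the data is a stream, such as the frames of a video, the selection must be made while storing only a small fraction of it. The application also restricts which frames may appear together, for example for privacy or personalization. Such restrictions are modeled by an independence system $\mathcal I$.

In this paper, we ask what it costs to add a budget to $\mathcal I$. Suppose that monotone submodular maximization under $\mathcal I$ has a single pass $\alpha$-approximation with memory $M$. Theorem 3 of Mirzasoleiman, Jegelka and Krause (2018) states that, after adding $d$ knapsack constraints, their STREAMING LOCAL SEARCH framework guarantees

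$$\frac{1-\varepsilon}{(1+1/\sqrt\alpha)(1+2d\sqrt\alpha+1/\sqrt\alpha)}\tag{1}$$

with memory $O(M\log(k)/(\varepsilon\sqrt\alpha))$. Here $k$ bounds the size of a feasible solution. The appeal of this statement is that it asks nothing of $\mathcal I$ beyond the existence of a streaming algorithm.

We show that at this level of generality the best possible guarantee is $1/k$. This is so even when the objective is monotone, $\alpha$ is close to $1/2$, and the only knapsack is $|S|\le k$. In particular, (1) is unattainable in general, by any algorithm with the stated memory. The table summarizes our three constructions.

| | Memory for $1/2-\varepsilon$ without the budget | Target guarantee with the budget | Passes × bits required |
|---|---|---|---|
| Theorem 1 (fixed $k$) | $n^{1-c(k,\varepsilon)}$ | $(1+\varepsilon)/k$ | $\Omega(n)$ |
| Theorem 3 (fixed $\delta$) | $k^{O(\log k)}$ | $k^{-1+\delta}$ | $2^{k^{\Omega(\delta)}}$ |
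| Corollary 4 (fixed $\delta$, $n=k^{O(1)}$) | $n^{0.7}$ | $k^{-1+\delta}=n^{-\Omega(1)}$ | $n^{0.99}$ |

The lower bounds are unconditional. In the first and third rows, the algorithm without the budget runs in polynomial time, and the problem with the budget is easy offline. The obstruction is therefore one of memory. Our systems are built for this purpose, and the results do not limit algorithms for matroids, matchoids or other structured classes.

## Related Work

For monotone objectives under a cardinality constraint, one pass achieves $1/2-\varepsilon$ (Badanidiyuru et al. 2014), and $1/2$ is optimal (Feldman et al. 2023). Hajiaghayi, Mittal and Monemizadeh (2026) achieve $1/2-\varepsilon$ under a knapsack. They also show that about $0.3178$ is optimal under a matroid with near-linear memory. Cui et al. (2022) give streaming algorithms for a $p$-system together with knapsacks. Offline, contention resolution schemes allow constraints to be combined (Chekuri, Vondrák and Zenklusen 2014), but they require more than an approximation algorithm for each constraint.

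Haba et al. (2020) examined the other half of the framework of Mirzasoleiman et al., which passes from monotone to non-monotone objectives. They observed that its proof needs $f(S)\ge\alpha f(S\cup T)$ for the output $S$ and every feasible $T$, and that the intended subroutine violates this for non-monotone $f$. The obstruction we find is a different one. Our objectives are monotone, and for them every deterministic $\alpha$-approximation satisfies that inequality with constant $\alpha/(1+\alpha)$.

Streaming lower bounds that grow with $p$ are known for intersections of $p$ matroids (Feldman et al. 2022) and for $p$-systems (Buchbinder et al. 2026). They show that a class contains hard constraints, and do not compare a constraint with its budgeted version. To our knowledge, no earlier result shows an unbounded loss in the streaming guarantee from adding one budget.

We use several known tools. The thresholds and the guessing of the optimum follow Badanidiyuru et al. (2014). The reduction from set disjointness is of the kind used by McGregor and Vu (2019). The objective in Theorem 3 adapts the truncated rank functions of Balcan and Harvey (2018). Hiding a valuable set among many sets that each contain little of it follows the coreset lower bound of Indyk et al. (2014). Lemma 7 is the chain rule argument familiar from correlation rounding (Raghavendra and Tan 2012).

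## Problem Statement

Let $V$ be a set of $n$ possible items. An *independence system* is a nonempty family $\mathcal I\subseteq2^V$ closed under taking subsets. Adding a budget $k$ gives
$$\mathcal I_k=\{S\in\mathcal I:|S|\le k\}.$$
This is one knapsack constraint in which every item costs $1/k$.

The objective $f:2^V\to\mathbb R_+$ is monotone and submodular, and we write $f_S(T)=f(S\cup T)-f(S)$. A *polymatroid* is a monotone submodular function that vanishes on $\emptyset$. Subtracting $f(\emptyset)$ only makes approximation harder, so we assume that $f$ is a polymatroid.

The stream is an arbitrary subset of $V$ in an arbitrary order. At its end, the algorithm must output a feasible subset of the stream. It has *guarantee* $\alpha$ if the expected value of the output is always at least $\alpha\cdot\mathrm{OPT}$, where $\mathrm{OPT}$ is the best value of such a subset. The system is fixed in advance, and its read-only description is not charged to memory.

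Our algorithms query $f$ only on sets of stored items, feasible or not. We count their memory in items, each named by $O(\log n)$ bits. Our lower bounds allow randomization, unlimited time, arbitrary encodings, and full knowledge of $f$. The *cost* of an algorithm is its number of passes times its number of bits of memory.

The best feasible single item always has guarantee $1/k$ under $\mathcal I_k$, because $f(S)\le\sum_{e\in S}f(\{e\})$.

## Summarization with Coverage and DPPs

Our first lower bound uses two common summarization objectives. Suppose that each frame $e$ is described by a string $x(e)$ of $D$ categorical features. The *coverage* objective counts the feature values that a summary shows:
$$f(S)=\frac1D\sum_{j=1}^D\big|\{x_j(e):e\in S\}\big|.\tag{2}$$

For the second objective, let $G_{ee'}$ be the fraction of features on which $e$ and $e'$ agree. The matrix $G$ is positive semidefinite with unit diagonal. For $\lambda>0$, the kernel $L=I+\lambda G$ defines a determinantal point process (DPP). Its most likely feasible set maximizes
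$$f(S)=\ln\det(L_S).\tag{3}$$
This function is submodular (Kulesza and Taskar 2012), and it is monotone because $L\succeq I$.

Under both objectives, $k$ frames with no common feature are worth $k$ times one frame. For large $\lambda$, any $k$ sufficiently close near-duplicates are worth about one frame.

## Streaming lower bounds for an added budget

Our systems contain many disjoint *blocks* of $k$ items. A block is valuable, but it is hard to find the block whose items all appear in the stream. We also allow large *cheap* sets, in which any $k$ items have little value under the hard objective. Cheap sets are useless under the budget. Without the budget, they will substitute for almost every block, under every monotone submodular objective.

### Independence systems from spanning designs

Let $\varepsilon\le1/4$, with $1/\varepsilon$ an integer. A *design* consists of:

- a set $X$ of $m$ *types*;
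- a list of blocks $A_1,\dots,A_N\in X^k$, with repetitions allowed;
- an integer $q\ge0$ and two families $\mathcal W_0,\mathcal W_1\subseteq2^X$ of *cheap sets*, where $\mathcal W_0$ contains all singletons and every member of $\mathcal W_1$ has at most $2^q$ types.

We also write $A_i$ for the set of types in the $i$-th block. The design is **$E$-spanning** if, for every polymatroid $h$ on $X$ with $h(W)\le1$ for all cheap $W$, at most $E$ indices $i$ have $h(A_i)>1+\varepsilon$.

The items are $V=[N]\times[k]$. Item $(i,j)$ has type $A_i(j)$, and $V_i=\{i\}\times[k]$. Put
$$K_j=k\,(m/\varepsilon)^{q+1-j}\qquad(0\le j\le q+1).$$
A set $S$ belongs to $\mathcal I$ if at least one of the following holds:

1. $S\subseteq V_i$ for some $i$.
2. The types of $S$ lie in one member of $\mathcal W_0$, and $|S|\le K_0$.
3. The types of $S$ lie in one member of $\mathcal W_1$, and for some $0\le j\le q$, the set $S$ has at most $2^j$ types and at most $K_j$ items.

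Each rule is closed under subsets. Rule 3 allows more items when fewer types are used. This lets an algorithm serve all of $\mathcal W_1$ without keeping a solution for each member.

Algorithm 1 keeps summaries $B^j_x$ of the items of each type $x$. We write $B^j(U)=\bigcup_{x\in U}B^j_x$. The algorithm starts collecting the items of a block only when the summaries of that block's types have become valuable.

> **Algorithm 1: Summarization under $\mathcal I$, for a guess $v$ of OPT**
>
> Set $w=(1/2-\varepsilon)v$. All sets start empty. For each arriving item $e\in V_i$ of type $x$:
>
> 1. For each $W\in\mathcal W_0$ containing $x$, add $e$ to $S_W$ if $|S_W|<K_0$ and $f_{S_W}(e)\ge v/(2K_0)$.
> 2. For $j=1,\dots,q+1$, add $e$ to $B_x^j$ if $|B^j_x|<K_j/\varepsilon$ and $f_{B_x^j}(e)\ge\varepsilon v/K_j$.
> 3. If $f(B^{q+1}(A_i))>(1+\varepsilon)w$ and $|R|<kE$, add $e$ to $R$.
>
> Return the best of the following *candidates*, where $1\le j\le q+1$:
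>
> - $S_W$ and $B^j(W)$, for $W\in\mathcal W_0$;
> - $B^j(U)$, for $U$ contained in a member of $\mathcal W_1$ with $|U|\le2^{j-1}$;
> - $R\cap V_i$, for $i\in[N]$.

Lemma 5 below shows that this gives a guarantee close to $1/2$ for every $E$-spanning design.

Algorithm 1 also shows where the argument for (1) needs an extra assumption. That argument treats the subroutine's solution as a set built one item at a time, each with a large marginal gain per unit cost. A solution that reaches the budget is then valuable. Algorithm 1 instead assembles its answer from many separate summaries, and no $k$ items of that answer need be valuable.

### The optimal guarantee for a fixed budget

In our first design, types are strings and cheap sets are Hamming balls of tiny relative radius. The key fact is that if a polymatroid is bounded on all these balls, then almost every string has negligible marginal gain over one fixed ball. This includes strings that are far from the ball. To prove it, we move a random string towards a random center in small steps. At each step, the current string is nearly spanned by independent samples of the next one.

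**Theorem 1.** *Fix an integer $k\ge2$ and $\varepsilon\in(0,1/2)$. There is $c=c(k,\varepsilon)>0$ such that, for infinitely many $n$, an explicit independence system $\mathcal I$ on $n$ items has the following properties.*

*(a) Under $\mathcal I$, a deterministic polynomial time single pass algorithm has guarantee $1/2-\varepsilon$ for every monotone submodular objective, and stores at most $n^{1-c}$ items.*

*(b) Under $\mathcal I_k$, every algorithm with guarantee $(1+\varepsilon)/k$ has cost $\Omega_{k,\varepsilon}(n)$. This holds for one fixed objective of the form (2), and also for one fixed objective of the form (3).*

All proofs are in the supplementary materials. Together with the single item algorithm, Theorem 1 gives the following.

**Corollary 2.** *Fix $k\ge2$ and $0<\alpha<1/2$. Consider reductions that apply to every system $\mathcal I$ having a single pass $\alpha$-approximation for monotone objectives with memory $M$, and that use $Mn^{o(1)}$ bits and $n^{o(1)}$ passes. The best guarantee that such a reduction can offer for monotone objectives under $\mathcal I_k$ is exactly $1/k$.*

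For example, with $\alpha=0.49$, $d=1$ and small $\varepsilon$, expression (1) exceeds $0.107$. A budget of $k=10$ already rules this out.

### Larger budgets and exponentially more memory

The exponent $c$ in Theorem 1 decreases quickly with $k$. One might therefore hope that a large increase in memory restores a good guarantee. Our second design rules this out.

Its types are subspaces of a vector space over $\mathbb F_r$. One spanning step now shrinks the overlap with the starting subspace by a factor $r$, so $\ell$ steps suffice when $k=r^\ell$. Each block gets its own random family of substitutes. These families are nearly disjoint, which allows one objective to make all of them cheap.

**Theorem 3.** *Fix an integer $\ell\ge2$ and $\varepsilon\in(0,1/2)$. Let $k=r^\ell$, where $r$ is a sufficiently large power of two, and let $t$ be an integer with $1\le t\le k/(7r)$. There is an independence system $\mathcal I$ on $k^{t+1}$ items with the following properties.*

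*(a) Under $\mathcal I$, a deterministic single pass algorithm with unrestricted running time has guarantee $1/2-\varepsilon$ for every monotone submodular objective. It stores $k^{O(\log k)}$ items, where the constant depends only on $\ell$ and $\varepsilon$.*

*(b) For one fixed monotone submodular objective, every algorithm with guarantee $7t\,k^{1/\ell-1}$ under $\mathcal I_k$ has cost $\Omega(k^{t-3})$.*

For $\delta\in(0,1)$, taking $\ell=\lceil3/\delta\rceil$ and $t=r$ shows that the guarantee $k^{-1+\delta}$ costs $2^{k^{\Omega(\delta)}}$. Taking $t$ to be a small constant multiple of $k/r$ shows that any given constant guarantee costs $2^{\Omega(k^{1-1/\ell})}$. The same design also gives a loss that is polynomial in $n$.

**Corollary 4.** *Fix $\delta\in(0,1)$ and $\varepsilon\in(0,1/2)$. For infinitely many $k$ there is an independence system $\mathcal I$ on $n=k^{O(1)}$ items with the following properties for monotone submodular objectives. Under $\mathcal I$, a deterministic polynomial time single pass algorithm has guarantee $1/2-\varepsilon$ and stores at most $n^{0.7}$ items. Under $\mathcal I_k$, the guarantee $k^{-1+\delta}$ requires cost at least $n^{0.99}$.*

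In Theorem 1 and Corollary 4, $\mathcal W_1$ is empty and $\mathcal W_0$ has polynomial size. Running the greedy algorithm inside each block and each cheap set therefore gives an offline $(1-1/e)$-approximation under $\mathcal I_k$ in polynomial time (Nemhauser, Wolsey and Fisher 1978).

## Conclusion

A good streaming algorithm for an independence system does not, by itself, imply any nontrivial guarantee once a length budget is added. With a subpolynomial increase in memory, the best general guarantee is exactly $1/k$, already for coverage and DPP objectives. For general monotone submodular objectives, it stays below $k^{-1+\delta}$ even when the memory grows from quasi-polynomial in $k$ to exponential in a small power of $k$. Frameworks that add knapsacks must therefore assume more about the constraint, the objective, or the way the subroutine builds its solution. We leave open whether the memory in Theorem 3(a) can be made polynomial in $k$.

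# Supplementary Materials

Throughout, $\varepsilon\le1/4$ and $1/\varepsilon$ is an integer. We prove the statements with $2\varepsilon$ in place of $\varepsilon$, which suffices after decreasing $\varepsilon$.

## Analysis of spanning designs

**Lemma 5.** *For the system of an $E$-spanning design, a deterministic single pass algorithm has guarantee $1/2-2\varepsilon$ and stores $O_\varepsilon\big((|\mathcal W_0|K_0+kE)\log K_0\big)$ items. If $q=0$ and $\mathcal W_1=\emptyset$, its running time is polynomial in $n$ and $|\mathcal W_0|$.*

*Proof.* We have $|B^j(X)|\le mK_j/\varepsilon=K_{j-1}$. Hence all candidates are independent, and Algorithm 1 stores at most $(|\mathcal W_0|+2)K_0+kE$ items.

Suppose that every candidate has value below $w$. We show that every independent subset $O$ of the stream has $f(O)<v$.

A set $S_W$ that reached its size limit would have value at least $v/2$. A set $B_x^j$ that reached its limit would have value at least $v$. Both are candidates, so neither limit is reached. Thus, at all times after an item $e$ of type $x$ is processed,
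$$f_{B_x^j}(e)\le\varepsilon v/K_j\ \text{ for all }j,\qquad f_{S_W}(e)\le v/(2K_0)\ \text{ for all }W\in\mathcal W_0\text{ containing }x.\tag{4}$$

*Rule 2.* If $O$ satisfies rule 2 with the set $W$, then (4) gives $f(O)\le f(S_W)+v/2<v$. This also covers rule 3 with $j=0$.

*Rule 3 with $j\ge1$.* Split the set $U$ of types of $O$ into two parts of size at most $2^{j-1}$. Each part gives a candidate, so
$$f(O)\le f(B^j(U))+\varepsilon v<2w+\varepsilon v<v.$$

*Rule 1.* Let $O\subseteq V_i$. At the end of the stream, $h(U)=f(B^{q+1}(U))/w$ is a polymatroid that is at most 1 on every cheap set. The summaries only grow, so at most $E$ blocks ever pass the value test in step 3. These blocks have at most $kE$ items, so every item that passes the test enters $R$.

If some item of $V_i$ fails the test, let $B$ be the set $B^{q+1}(A_i)$ at the last such failure. All items of $O\setminus R$ have been processed by then. By (4) and $K_{q+1}=k$,
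$$f(O\setminus R)\le f(B)+\varepsilon v\le(1+\varepsilon)w+\varepsilon v.$$
If no item fails, then $O\setminus R$ is empty. In both cases, adding $f(R\cap V_i)<w$ gives $f(O)<(2+\varepsilon)w+\varepsilon v<v$.

Therefore Algorithm 1 returns value at least $w$ whenever $\mathrm{OPT}\ge v$.

*Guessing $v$.* Assume $\mathrm{OPT}>0$. Let $\Delta$ be the largest singleton value seen so far, including the current item. Run one copy of Algorithm 1 for each power $v$ of $1+\varepsilon$ in $[\Delta/2,\,K_0\Delta/\varepsilon]$. Start a copy when its guess enters this interval, and delete it when the guess leaves. There are $O_\varepsilon(\log K_0)$ copies at any time.

Let $v^*$ be the largest power not exceeding $\mathrm{OPT}/(1+\varepsilon)$. Singletons are independent and independent sets have at most $K_0$ items, so the final $\Delta$ satisfies $\Delta\le\mathrm{OPT}\le K_0\Delta$. Hence the copy for $v^*$ is started and never deleted.

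Each item that this copy misses has value below $\varepsilon v^*/K_0$. Its part of the stream therefore has optimum at least $\mathrm{OPT}-\varepsilon v^*\ge v^*$. It returns value at least
$$(1/2-\varepsilon)\,\mathrm{OPT}/(1+\varepsilon)^2\ge(1/2-2\varepsilon)\,\mathrm{OPT}.\qquad\blacksquare$$

For the lower bounds we use the following theorem of Gronemeier (2009) and Jayram (2009). Suppose that $k$ players hold subsets of $[N]$. The sets are promised either to be pairwise disjoint, or to have one common element and be otherwise pairwise disjoint. Any randomized blackboard protocol that distinguishes the two cases with probability $2/3$ communicates $\Omega(N/k)$ bits.

**Lemma 6.** *Consider the system of any design. Suppose that $f(V_i)\ge\mathrm{hi}>0$ for all $i$, and that $f(S)\le\mathrm{lo}$ whenever $|S|\le k$ and the types of $S$ lie in a cheap set. For $\gamma>0$, every algorithm with guarantee $\mathrm{lo}/\mathrm{hi}+\gamma$ for $f$ under $\mathcal I_k$ has cost $\Omega(\gamma N/k^2)$.*

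*Proof.* Player $j$ streams the item $(i,j)$ for each $i$ in her set. The players simulate the algorithm by writing its memory on the blackboard, at most $k$ times per pass.

If the sets are disjoint, then each $V_i$ contributes at most one item. Singletons are cheap, so every feasible output has value at most $\mathrm{lo}$.

If the sets intersect, then $\mathrm{OPT}\ge\mathrm{hi}$. The expected output value is then at least $\mathrm{lo}+\gamma\,\mathrm{OPT}$. The output value never exceeds $\mathrm{OPT}$, so it exceeds $\mathrm{lo}$ with probability at least $\gamma$.

Thus $O(1/\gamma)$ independent runs distinguish the two cases. Their communication is $O(k/\gamma)$ times the cost of the algorithm, and it must be $\Omega(N/k)$. ∎

**Lemma 7.** *Let $h$ be a polymatroid.*

*(i) For all sets $A,B,C$, we have $h_C(A)\le h_B(A)+h_C(B)$.*

*(ii) If $h(C)\le1$ and $y_0,\dots,y_s$ are independent uniform elements of $C$, then $\mathbb E\,h_{\{y_1,\dots,y_s\}}(y_0)\le1/(s+1)$.*

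*Proof.* For (i),
$$h_C(A)\le h_C(A\cup B)=h_C(B)+h_{B\cup C}(A)\le h_C(B)+h_B(A).$$
For (ii), add the $s+1$ samples one at a time. Their expected marginal gains are nonincreasing and sum to at most 1. ∎

## Proof of Theorem 1

**The design.** Choose $\lambda$ with $\ln k+1\le\varepsilon\ln(1+\lambda)$. This implies $\lambda\ge1/\varepsilon$. Let $b\ge2k\lambda$ be a power of two. These constants depend only on $k$ and $\varepsilon$.

For an integer $\rho$ tending to infinity, put $D=b\rho$ and $X=\mathbb Z_k^D$, so that $m=k^{b\rho}$. Let $W_z$ be the Hamming ball of radius $\rho$ around $z$. The family $\mathcal W_0$ consists of these balls and the singletons. We take $q=0$ and $\mathcal W_1=\emptyset$.

For every $x\in X$, the list of blocks contains $m^2$ copies of
$$(x,\ x+\mathbf 1,\ \dots,\ x+(k-1)\mathbf 1).$$
Thus $N=m^3$ and $n=km^3$.

**Lemma 8.** *There is $c_0\in(0,1)$, depending only on $b$ and $k$, with the following property. If $h$ is a polymatroid on $X$ with $h(W_z)\le1$ for every $z$, then independent uniform $x,z\in X$ satisfy $\mathbb E\,h_{W_z}(x)\le4m^{-c_0}$.*

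*Proof.* Divide the coordinates into $b$ segments of length $\rho$. We maintain a set $J$ of coordinates, initially $[D]$. A *step* on a segment $\sigma$ removes each coordinate of $J\cap\sigma$ from $J$ with probability $1/2$, independently of everything else. Perform $\log_2(2b)$ steps on each segment in a fixed order, for $\tau=b\log_2(2b)$ steps in total.

After $i$ steps, let $y^i$ be the string that equals $x$ on $J$ and $z$ elsewhere. Define $\eta_i=\mathbb E\,h_{W_z}(y^i)$. Since $y^0=x$, we must bound $\eta_0$.

After the last step, $|J|$ is binomial with mean $\rho/2$. If $|J|\le\rho$, then $y^\tau\in W_z$. In any case $h(y^\tau)\le1$. The Chernoff bound therefore gives $\eta_\tau\le e^{-\rho/6}$.

Now consider step $i+1$, on segment $\sigma$, and let $J$ be the set before this step. Perform the step $s$ times independently from the same $x,z,J$, obtaining strings $u_1,\dots,u_s$. Each pair $(z,u_j)$ is distributed as $(z,y^{i+1})$.

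Condition on $J$, on all entries of $x$ and $z$ outside $J\cap\sigma$, and on the *unordered* pair $\{x_j,z_j\}$ for each $j\in J\cap\sigma$. Let $C$ be the set of strings that take a value in $\{x_j,z_j\}$ at each $j\in J\cap\sigma$ and agree with $y^i$ elsewhere. The conditioning determines $C$. Also, $C$ lies in a ball of radius $\rho$, so $h(C)\le1$.

By the symmetry between $x_j$ and $z_j$, the string $y^i$ is uniform in $C$. Given $x$ and $z$, the strings $u_1,\dots,u_s$ are independent and uniform in $C$. Hence $y^i,u_1,\dots,u_s$ are conditionally independent and uniform in $C$. Lemma 7 and subadditivity give
$$\eta_i\le\mathbb E\,h_{\{u_1,\dots,u_s\}}(y^i)+\sum_{j=1}^s\mathbb E\,h_{W_z}(u_j)\le\frac1{s+1}+s\,\eta_{i+1}.$$

Take $s=\lfloor\eta_{i+1}^{-1/2}\rfloor$, or let $s\to\infty$ if $\eta_{i+1}=0$. This gives $\eta_i\le2\sqrt{\eta_{i+1}}$, that is, $\eta_i/4\le(\eta_{i+1}/4)^{1/2}$. Iterating,
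$$\eta_0\le4\exp(-2^{-\tau}\rho/6)=4m^{-c_0},\qquad c_0=\frac{2^{-\tau}}{6b\ln k}.\qquad\blacksquare$$

**Part (a).** Let $h$ be a polymatroid that is at most 1 on all cheap sets. By Lemma 8, some $z$ satisfies $\mathbb E_x\,h_{W_z}(x)\le4m^{-c_0}$. For every block,
$$h(A_i)\le1+\sum_{j=1}^k h_{W_z}(A_i(j)).$$
Each entry of a uniformly random block is uniform in $X$. By Markov's inequality, the design is $E$-spanning with $E=\lceil4km^{3-c_0}/\varepsilon\rceil$.

We have $|\mathcal W_0|\le2m$ and $K_0=km/\varepsilon$. Lemma 5 gives polynomial time and memory $O_{k,\varepsilon}(m^{3-c_0}\log m)$. For large $\rho$, this is at most $n^{1-c_0/4}$.

**Part (b).** Use the type of each item as its feature string. Distinct items of a block disagree in every coordinate.

For objective (2), every block has value $k$. At most $k$ items from one ball show at most $D+k\rho$ feature values. Their value is thus at most $1+k/b\le1+\varepsilon$.

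For objective (3), every block has value $k\ln(1+\lambda)$. Let $S$ be a nonempty set of at most $k$ items from one ball. All entries of $G_S$ are at least $1-2/b$, so its largest eigenvalue is at least $|S|(1-2/b)$. Its trace is $|S|$. Hence the largest eigenvalue is at most $k$, and the others sum to at most $2k/b$. Therefore
$$f(S)\le\ln(1+\lambda k)+2k\lambda/b\le\ln(1+\lambda)+\ln k+1\le(1+\varepsilon)\ln(1+\lambda).$$

In both cases $\mathrm{lo}/\mathrm{hi}\le(1+\varepsilon)/k$. By Lemma 6 with $\gamma=\varepsilon/k$, the guarantee $(1+2\varepsilon)/k$ costs $\Omega(\varepsilon n/k^4)$. ∎

## Proof of Theorem 3

**The design.** Put $a=2\ell(3^\ell+1)$ and $D=4a\ell$. The types are the $a$-dimensional subspaces of $\mathbb F_r^D$. A *cell* is an $(a+1)$-dimensional subspace. We also view a cell as the set of types that it contains, of which there are at most $r^{a+1}$. There are $k^{O(1)}$ types and cells. Here and below, constants in exponents do not depend on $t$.

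A *random tree* has depth $\ell$ and a type at every node. The root has a uniformly random type $x$. A node of type $y$ and depth less than $\ell$ independently picks a uniformly random cell $c\supset y$, and has one child for each type in $c$. A leaf of type $y$ is *thin* if $\dim(y\cap x)\le a-\ell$.

Take $N=k^t$ blocks, each with $k$ random trees, all independent. Let $A_i$ list the root types of block $i$, and let $W_i$ be the set of types of its thin leaves. The family $\mathcal W_0$ consists of the singletons and the cells, and
$$\mathcal W_1=\{W_i\cup T:\ i\in[N],\ T\subseteq A_i,\ |T|\le t\},\qquad q=\lceil\log_2m\rceil.$$

We show that, with positive probability, this design is $k^{O(1)}$-spanning and admits a hard objective.

**Step 1: most leaves are thin.** Follow a path from the root, choosing each child uniformly. Write its types and cells as $x=y_0,c_1,y_1,\dots,c_\ell,y_\ell$. Suppose that $\dim(y_{i-1}\cap x)=a-i+1$.

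The cell $c_i$ is spanned by $y_{i-1}$ and a uniform vector outside $y_{i-1}$. Except with probability $r^{a+\ell-D}\le r^{\ell-a}$, this vector lies outside $x+y_{i-1}$. In that case $c_i\cap x=y_{i-1}\cap x$.

The type $y_i$ is a uniform hyperplane of $c_i$. It contains $y_{i-1}\cap x$ with probability $(r^i-1)/(r^{a+1}-1)\le r^{\ell-a}$. If neither exception occurs, then $\dim(y_i\cap x)=a-i$. Thus
$$\Pr[y_\ell\text{ is not thin}]\le2\ell\,r^{\ell-a}.\tag{5}$$

**Step 2: short certificates.** There are too many polymatroids for a union bound, so we replace each by a short description. Define $P_0=1$, $s_i=k^4P_{i-1}^2$ and $P_i=s_iP_{i-1}$. Then $P_\ell=k^{2(3^\ell-1)}$, and our choice of $a$ gives $r^{a-\ell}=k^3P_\ell$.

A *certificate* specifies two things for each $i\in[\ell]$ and each cell $c$: a sequence $Y_i(c)$ of $s_i$ types in $c$, and a set $Z_i(c)$ of types in $c$. There are $2^{k^{O(1)}}$ certificates.

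A certificate *selects* nodes of a tree as follows. The root is selected. If a selected node of depth $i-1$ picked the cell $c$, then its children with types in $Y_i(c)$ are selected. At most $P_i$ nodes of depth $i$ are selected. The tree *fails* if either of the following holds:

- for some $i$, a selected node of depth $i-1$ has its type in $Z_i(c)$, where $c$ is the cell it picked;
- some selected leaf is not thin.

Call a certificate *good* if a random tree fails it with probability at most $k^{-2}$.

**Lemma 9.** *Let $h$ be a polymatroid on $X$ that is at most 1 on every cell. There is a good certificate such that every tree that does not fail it satisfies $h_W(x)\le\varepsilon/k$. Here $x$ is the root type and $W$ is the set of types of the thin leaves.*

*Proof.* Draw all entries of all $Y_i(c)$ independently and uniformly from $c$, and put
$$Z_i(c)=\Big\{y\in c:\ h_{Y_i(c)}(y)>\frac{\varepsilon}{k\ell P_{i-1}}\Big\}.$$

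Consider a tree that does not fail, and let $Q_i$ be the set of selected types at depth $i$. By submodularity, $h_{Q_i}(Q_{i-1})\le\varepsilon/(k\ell)$. We have $Q_0=\{x\}$ and $Q_\ell\subseteq W$. Applying Lemma 7(i) repeatedly gives $h_W(x)\le\varepsilon/k$.

We now bound the failure probability over both the certificate and the tree. Fix indices $j_i\in[s_i]$, and follow the path on which $y_i$ is the $j_i$-th entry of $Y_i(c_i)$. Different depths use independent samples, so this path has the distribution considered in Step 1.

The pair $(y_{i-1},c_i)$ is independent of the sequences $Y_i(\cdot)$. Its distribution is invariant under invertible linear maps, so $y_{i-1}$ is uniform in $c_i$ given $c_i$. By Lemma 7(ii) and Markov's inequality,
$$\Pr[y_{i-1}\in Z_i(c_i)]\le\frac{k\ell P_{i-1}}{\varepsilon s_i}=\frac{\ell}{\varepsilon k^3P_{i-1}}.$$

Sum this over the $P_{i-1}$ choices of $(j_1,\dots,j_{i-1})$ and over $i$. Then apply (5) to each of the $P_\ell$ complete paths. For large $k$, the failure probability is at most
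$$\frac{\ell^2}{\varepsilon k^3}+\frac{2\ell}{k^3}\le k^{-2}.$$
Hence some outcome of the samples gives a good certificate. ∎

**Step 3: the design is spanning.** Fix a good certificate. A block has more than $t$ failing trees with probability at most $\binom{k}{t+1}k^{-2(t+1)}\le1/N$. The blocks are independent, so at least $E$ of them have this property with probability at most $\binom NE N^{-E}\le1/E!$.

Choose $E=k^{O(1)}$ so that $E!$ is at least four times the number of certificates. With probability at least $3/4$, every good certificate has fewer than $E$ such blocks.

Assume this event, and let $h$ be a polymatroid that is at most 1 on all cheap sets. Take its certificate from Lemma 9. If block $i$ has at most $t$ failing trees, let $T$ be the set of their root types. Then
$$h(A_i)\le h(W_i\cup T)+k\cdot\varepsilon/k\le1+\varepsilon.$$
So the design is $E$-spanning. Since $|\mathcal W_0|=k^{O(1)}$ and $K_0=k(m/\varepsilon)^{q+1}=k^{O(\log k)}$, Lemma 5 gives part (a).

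**Step 4: the blocks overlap little.** Generate each root from the zero subspace by $a$ extensions, each adding a uniform vector outside the current subspace. Generate each cell from its node's type by one such extension. An extension from $z$ to $z'$ creates the *piece* $z'\setminus z$, a set of at most $r^{a+1}$ vectors. We call it a *root piece* or a *cell piece* accordingly. A block has $p\le k(a+r^{(a+1)\ell})$ pieces.

Fix a set of $j\le3k$ blocks, and reveal their pieces one at a time in the order of generation. Call a piece *stale* if it meets an earlier one. Given the past, a fixed vector belongs to the next piece with probability at most $r^{a+1-D}$. Each piece is therefore stale with conditional probability at most
$$\theta=3kp\,r^{2a+2-D}.$$

For large $r$ we have $3kp\le r^{(a+3)\ell+1}$. Since $D=4a\ell\ge2a\ell+2a+8\ell+4$, this gives $3kp\,\theta\le k^{-2}$. The probability of at least $tj$ stale pieces is thus at most $(3kp\,\theta)^{tj}\le k^{-2tj}$.

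There are at most $k^{tj}$ sets of $j$ blocks. Except with probability $\sum_{j\ge1}k^{-tj}\le1/(k-1)$, every set of $j\le3k$ blocks has at most $tj$ stale pieces. Fix an outcome in which both this event and the event of Step 3 hold.

Put $\beta=tr^{a+1}$. Pieces that are not stale are pairwise disjoint. So any collection of pieces from $j\le3k$ blocks has a union whose size is at least the sum of their sizes minus $\beta j$.

Let $O_i$ and $C_i$ be the unions of the root pieces and of the cell pieces of block $i$, and write $C_J=\bigcup_{i\in J}C_i$. The root pieces of a block have total size $k(r^a-1)$. For $|J|\le2k$ and every block $i$, we obtain
$$|C_J|\ge\sum_{i'\in J}|C_{i'}|-\beta|J|,\tag{6}$$
$$|O_i\cup C_J|\ge k(r^a-1)+\sum_{i'\in J}|C_{i'}|-\beta(|J|+1).\tag{7}$$

**Step 5: the objective.** Following the idea of Balcan and Harvey (2018), define for $U\subseteq\mathbb F_r^D$ and $J\subseteq[N]$
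$$F(U,J)=|U\cup C_J|-\sum_{i\in J}\big(|C_i|-2\beta\big),\qquad g(U)=\min\Big\{kr^a,\ \min_{|J|\le2k}F(U,J)\Big\}.$$

The function $g$ is monotone. By (6), $F(U,J)\ge\beta|J|$ whenever $|J|\le2k$. Since $F(\emptyset,\emptyset)=0$, we have $g(\emptyset)=0$.

To check submodularity, take two sets $U,U'$. If $g(U)=kr^a$, then $g(U\cup U')\le g(U)$ and $g(U\cap U')\le g(U')$, which suffices. The case $g(U')=kr^a$ is symmetric.

Otherwise, let $J,J'$ attain the two inner minima. We have $\beta|J|<kr^a\le k\beta$, and likewise for $J'$, so $|J\cup J'|\le2k$. The function $F$ is a coverage function minus a modular function, so it is jointly submodular in its two arguments. Hence
$$g(U\cup U')+g(U\cap U')\le F(U\cup U',J\cup J')+F(U\cap U',J\cap J')\le g(U)+g(U').$$

For a set $S$ of items, let $U(S)$ be the set of nonzero vectors in their types, and define
$$f(S)=g(U(S))/r^a.$$
This is a polymatroid, because $g$ is one, $U(S\cup S')=U(S)\cup U(S')$, and $U(S\cap S')\subseteq U(S)\cap U(S')$.

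*Blocks are valuable.* We have $U(V_i)=O_i$. By (7), $F(O_i,J)\ge k(r^a-1)-\beta$ for all $|J|\le2k$. Since $k\le r^a$ and $7tr\le k$,
$$f(V_i)\ge k-1-tr\ge k/2.$$

*Cheap sets have small value under the budget.* If the types of $S$ lie in one cell, taking $J=\emptyset$ gives $f(S)\le r$. This covers $\mathcal W_0$.

Now suppose that $|S|\le k$ and the types of $S$ lie in $W_i\cup T\in\mathcal W_1$. By induction on depth, every type $y$ in a tree of block $i$ with root $x$ satisfies $y\subseteq x\cup C_i$. A thin leaf therefore has at most $|y\cap x|\le r^{a-\ell}=r^a/k$ vectors outside $C_i$. The types in $T$ contribute at most $tr^a$ further vectors. Taking $J=\{i\}$,
$$f(S)\le\frac{2\beta+|U(S)\setminus C_i|}{r^a}\le2tr+1+t\le3tr.$$

Apply Lemma 6 with $\mathrm{lo}=3tr$, $\mathrm{hi}=k/2$ and $\gamma=1/k$. The guarantee $7tr/k=7t\,k^{1/\ell-1}$ costs $\Omega(N/k^3)=\Omega(k^{t-3})$. This proves part (b). ∎

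## Proof of Corollary 4

Take the design above with $\ell>1/\delta$ and a constant $t$ to be chosen. Move all members of $\mathcal W_1$, at most $k^t(k+1)^t$ sets, into $\mathcal W_0$, and set $q=0$. Repeat each block $k^{2t}$ times. The new design is $k^{2t}E$-spanning, with $N=k^{3t}$ and $n=k^{3t+1}$.

Lemma 5 gives a polynomial time algorithm that stores $O(k^{2t+C})$ items, where $C$ does not depend on $t$.

The objective of Step 5 depends only on types, so it applies to the new design with the same $\mathrm{lo}$ and $\mathrm{hi}$. For large $k$ we have $7t\,k^{1/\ell-1}\le k^{-1+\delta}$. By Lemma 6, the guarantee $k^{-1+\delta}$ therefore costs $\Omega(k^{3t-3})$.

Choose $t$ so that $2t+C<0.7(3t+1)$ and $3t-3>0.99(3t+1)$. Both claims then hold for all sufficiently large $r$. ∎
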